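\documentclass{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}

\title{Quantum block encoding for tensor-train matrices\\ with nearly optimal subnormalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum block encoding (QBE) of a rank-structured matrix is usually assembled from encodings of its factors, and then its subnormalization is at least the product of their norms. For quantized tensor-train matrices, also called matrix product operators, this product can exceed the norm of the matrix by a factor exponential in the number of qubits.

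We prove that this loss can always be avoided. Every $N\times N$ matrix $A$ of tensor-train rank $r$, with $N=2^n$, has a block encoding with subnormalization $(1+\delta)\|A\|_2$ and error $\varepsilon\|A\|_2$ that consists of $\Oh(nr^3\delta^{-1}\polylog(nr/\delta\varepsilon))$ gates. No oracle or QRAM is used. For fixed $\delta$, the gate count is optimal up to a factor $r$ and logarithms. The result covers one-pair semiseparable matrices whose generators have low tensor-train rank.

This circuit is found by a randomized classical computation of cost nearly linear in $N$ and polynomial in $r$. Given instead an upper bound $\beta$ on $\|A\|_2$ and copies of an input state, a quantum algorithm finds, in time polynomial in $n$, $r$, $1/\delta$ and $1/\varepsilon$, an encoding with subnormalization $(1+\delta)\beta$ that is accurate on that state.
\end{abstract}

\section{Introduction}

Quantum algorithms for linear algebra typically receive a matrix $A$ as a circuit whose unitary has $A/\alpha$ as its leading block. Their cost grows with the size of the circuit and with the subnormalization, or scaling factor, $\alpha\ge\|A\|_2$. A matrix structure is therefore useful on a quantum computer when it keeps both quantities small.

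Antonioli, Boito, Del Corso and Porcelli \cite{ABDP} study this problem for $N\times N$ one-pair semiseparable matrices. They multiply encodings of diagonal and triangular factors and obtain polylogarithmic depth, provided that the generators are available through efficient oracles or a QRAM. Their scaling factor grows like $N^2$, although the norm is $\Oh(N)$ for bounded generators. They trace the gap to the factorization, and leave open its removal and the treatment of richer rank structures. Similar restrictions appear for hierarchical matrices. The optimal scaling factors of \cite{NKL} concern kernels with prescribed decay and an oracle for the entries, while the direct encoding of \cite{TL} inherits the scaling factors of the individual factors. This raises a general question: does low rank alone guarantee a short circuit, with no data oracle, whose scaling factor is the norm of the matrix?

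A short circuit without oracles can only describe a matrix with few parameters. The standard rank structure with this property is the quantized tensor-train (QTT) format \cite{Os10,Os11}, known in physics as a matrix product operator. A matrix of order $N=2^n$ and QTT rank $r$ is a product of $n$ small factors, called cores, with $\Oh(nr^2)$ parameters in all. Examples include the discrete Laplacian and its inverse in one dimension \cite{KK}, Toeplitz matrices with structured generators \cite{KKT}, multilevel preconditioned elliptic operators \cite{BK}, and one-pair matrices with structured generators. The usual block encoding of a general QTT matrix multiplies encodings of the cores \cite{NM,Ter}, and the ratio $\alpha/\|A\|_2$ can then be exponential in $n$. We know of no earlier bound, polynomial in $n$ and $r$, on both this ratio and the number of gates.

We answer the question affirmatively for the whole format. Theorem~\ref{thm:main} encodes every matrix of QTT rank $r$ with $\alpha=(1+\delta)\|A\|_2$ and relative error $\varepsilon$, using $\Ot(nr^3/\delta)$ gates. Here and below, $\Ot$ hides powers of $\log(nr/\delta\varepsilon)$. Nothing is assumed on the conditioning of the matrix or of its cores. Finding the circuit takes classical time nearly linear in $N$, and approximating the norm is NP-hard. For this reason we also prove Theorem~\ref{thm:state}, in which the entire construction takes time polynomial in $n$, $r$, $1/\delta$ and $1/\varepsilon$. That version needs an upper bound on the norm and copies of the input state, and its accuracy is guaranteed on that state.

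The proof uses semiseparable structure at the level of the cores. Their partial products form a block triangular semiseparable matrix, which has $A$ in a corner and a block bidiagonal inverse. We show that the cores can always be chosen so that this inverse has condition number $\Oh(nr)$. We then invert it on the quantum computer, and the norms of the cores are never multiplied.

Sections~\ref{sec:qtt} and~\ref{sec:circuits} collect the background on QTT matrices and block encodings, and Section~\ref{sec:overview} reviews the existing encodings. Section~\ref{sec:main} develops the building blocks and the main theorem. Section~\ref{sec:state} contains the polynomial-time construction.

Several ingredients come from earlier work. Writing an iterated product as a bidiagonal system is standard in quantum algorithms \cite{Berry,FR}, where a bound on the partial products is a hypothesis. The determinant argument in Section~\ref{sec:cores} comes from optimal design \cite{KW,Wynn}. Section~\ref{sec:tape} adapts the oblivious simulation of Turing machines \cite{PF}. The new contributions are the choice of cores in Theorem~\ref{thm:cores}, the interference-preserving schedule in Lemma~\ref{lem:tape}, and Theorems~\ref{thm:main} and~\ref{thm:state}.

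\section{Tensor-train matrices}\label{sec:qtt}

Let $N=2^n$ and identify $\C^N$ with the space of $n$ qubits, the first being the most significant. We write $\|\cdot\|$ for the Euclidean and spectral norms. A matrix acting on some of the qubits is extended by the identity on the others.

\begin{definition}
Let $0\neq A\in\C^{N\times N}$. For $0\le k\le n$, write
\[
A=\sum_{i,j=0}^{2^{n-k}-1}A^{(k)}_{ij}\otimes e_ie_j^T,\qquad A^{(k)}_{ij}\in\C^{2^k\times2^k}.
\]
Let $E_k$ be the span of the matrices $A^{(k)}_{ij}$, and let $r_k=\dim E_k$. The QTT rank of $A$ is $\max_k r_k$.
\end{definition}

Equivalently, $r_k$ is the least number of terms in a decomposition $A=\sum_aX_a\otimes Y_a$ with $X_a$ of order $2^k$. Hence the QTT rank is subadditive and submultiplicative. We have $E_0=\C$, $E_n=\C A$, and $E_l\subseteq E_k\otimes\C^{2^{l-k}\times2^{l-k}}$ for $k\le l$.

Choose a basis $X^{(k)}_1,\dots,X^{(k)}_{r_k}$ of each $E_k$, always with $X^{(0)}_1=1$ and $X^{(n)}_1=A$. For $k\le l$, every $X\in E_l$ has a unique expansion $X=\sum_aX^{(k)}_a\otimes Y_a$, where $Y_a$ acts on qubits $k+1,\dots,l$. We put
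\[
R_k(X)=[\,Y_1\ \cdots\ Y_{r_k}\,],\qquad
G_{lk}=\begin{bmatrix}R_k(X^{(l)}_1)\\ \vdots\\ R_k(X^{(l)}_{r_l})\end{bmatrix},\qquad
G_k=G_{k,k-1}.
\]
Thus $G_{lk}$ maps $\C^{r_k}\otimes\C^N$ to $\C^{r_l}\otimes\C^N$. The matrices $G_k$ are the \emph{cores}. The blocks of $G_k$ act on qubit $k$ only, so $G_k$ is described by a $2r_k\times2r_{k-1}$ matrix of the same norm.

\begin{proposition}\label{prop:fact}
For $X\in E_l$ and $1\le k\le l$ we have $R_k(X)G_k=R_{k-1}(X)$, and $R_0(X)=X$. Consequently $G_{lk}=G_lG_{l-1}\cdots G_{k+1}$ for $0\le k<l$, and $A=G_n\cdots G_1$.
\end{proposition}

\begin{proof}
Substitute $X_a^{(k)}=\sum_{a'}X_{a'}^{(k-1)}\otimes(G_k)_{aa'}$ in the expansion of $X$ and use uniqueness. The remaining claims follow by iteration.
\end{proof}

Our input is any factorization of $A$ into $n$ block matrices with at most $r$ block rows and columns, where the blocks of the $k$-th factor act on qubit $k$. Cores associated with bases of the $E_k$ are obtained from it in $\Oh(nr^3)$ operations \cite{Os11}. We are free to change these bases, and this freedom is what we exploit.

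One-pair matrices fit into the format as follows. Recall that $S(u,v)$ is the symmetric matrix with entries $u_iv_j$ for $i\le j$, and let $D_u=\mathrm{diag}(u)$.

\begin{proposition}\label{prop:onepair}
If $D_u$ and $D_v$ have QTT rank at most $\bar r$, then $S(u,v)$ has QTT rank at most $4\bar r^2$.
\end{proposition}

\begin{proof}
Let $L_N$ be the lower triangular matrix of ones and let $e$ be a vector of ones. The identity
$L_N=(L_{2^k}-I)\otimes ee^T+I\otimes L_{2^{n-k}}$
shows that $L_N$ and $L_N^T-I$ have QTT rank at most $2$. Now use $S(u,v)=D_vL_ND_u+D_u(L_N^T-I)D_v$.
\end{proof}

The hypothesis holds, for example, when the generators satisfy linear recurrences of order $\bar r$ with constant coefficients, since then $u_i=y^TC^iz$ with $C$ of order $\bar r$. This includes equispaced samples of polynomials, exponentials and trigonometric functions.

\section{Quantum circuits and block encodings}\label{sec:circuits}

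\paragraph{Cost model.}
The size of a circuit is its number of one- and two-qubit gates. The circuits contain no oracles. Classical costs count operations in exact arithmetic, including elementary functions. We use two standard facts. A Boolean circuit can be evaluated reversibly, and its workspace cleared, with a constant overhead. Also, every unitary of order $D=2^k$ is implemented by a fixed arrangement of $\Oh(D^2)$ CNOT gates, rotations and phases, in which only the angles depend on the unitary \cite{SBM}.

\subsection{Block encoding}

\begin{definition}
The leading block of a unitary $U$ on $m+n$ qubits is $(\bra{0^m}\otimes I)U(\ket{0^m}\otimes I)$. If this block $B$ satisfies $\|A-\alpha B\|\le\varepsilon$, then $U$ is an $(\alpha,m,\varepsilon)$-block encoding of $A$.
\end{definition}

Rectangular matrices are padded with zeros. Block encodings can be multiplied, which multiplies their scaling factors. A linear combination of unitaries (LCU) $\sum_jc_jU_j$ is encoded with scaling factor $\sum_j|c_j|$ by placing $\sum_j\ket j\bra j\otimes U_j$ between two state preparations on the index register \cite{GSLW}.

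\subsection{Block encoding of an inverse}

\begin{lemma}[\cite{CKS,GSLW}]\label{lem:inv}
Let the leading block $B$ of a unitary $U$ have all its singular values in $[1/\kappa,1]$, with $\kappa\ge2$, and let $\mathcal R=(2\ket{0^m}\bra{0^m}-I)\otimes I$. For $0<\varepsilon<1/2$ there are $j_0=\Oh(\kappa\log(\kappa/\varepsilon))$ and explicit real numbers $c_0,\dots,c_{j_0}$, with $|c_j|\le2$, such that the leading block of
\[
\sum_{j=0}^{j_0}c_j\,U^\dagger(\mathcal RU\mathcal RU^\dagger)^j
\]
is within $\varepsilon$ of $B^{-1}$.
\end{lemma}

Indeed, the leading block of the $j$-th unitary is obtained by applying the Chebyshev polynomial $T_{2j+1}$ to the singular values of $B^\dagger$. The coefficients are those of the approximation of $1/x$ on $[1/\kappa,1]$ in \cite[Lemma 14]{CKS}.

\subsection{Reducing the scaling factor}

\begin{lemma}[\cite{GSLW}]\label{lem:amp}
Let $\|A\|\le1$ and $0<\delta,\varepsilon<1/2$. Let $U$ be an $(\alpha,m,\min(\delta,\varepsilon)/4)$-block encoding of $A$. Then a $(1+\delta,m+\Oh(1),\varepsilon)$-block encoding of $A$ is obtained from $\Oh((1+\alpha)\delta^{-1}\log((1+\alpha)/\varepsilon))$ uses of $U$ and $U^\dagger$, with $\Oh(m+1)$ further gates per use.
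\end{lemma}

This is uniform singular value amplification \cite[Theorem 30]{GSLW} by the factor $\alpha/(1+\delta)$. It applies because the amplified singular values are at most $(1+\delta/4)/(1+\delta)\le1-\delta/2$. If the factor is at most $1$, one rotation suffices.

\section{Overview on QBE for tensor-train matrices}\label{sec:overview}

The method of \cite{NM,Ter} embeds each $G_k/\|G_k\|$ in a unitary and applies these unitaries in sequence. It uses $\Oh(nr^2)$ gates and has scaling factor $\prod_k\|G_k\|$. See \cite{Dum,Mesh} for recent work with this format; the possible exponential growth of the product is noted in \cite[Section 2.5]{Mesh}. A better choice of cores cannot cure it in general.

\begin{proposition}
For even $n$ there is a matrix of norm $1$ and QTT rank $4$ such that every factorization into cores has $\prod_k\|G_k\|\ge2^{n/2}$.
\end{proposition}

\begin{proof}
Take the Kronecker product of $n/2$ copies of $\mathrm{SWAP}=\sum_{i,j}e_ie_j^T\otimes e_je_i^T$. Consider the linear map $Y_1\otimes\dots\otimes Y_n\mapsto Y_n\cdots Y_1$, where the $Y_k$ have order $2$. It sends our matrix to $2^{n/2}I_2$, because $\sum_{i,j}e_je_i^Te_ie_j^T=2I_2$. It also sends it to the product of the $2r_k\times2r_{k-1}$ matrices that describe the cores.
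\end{proof}

For unitary matrices, Styliaris, Trivedi and Cirac \cite{STC} avoid this loss by merging segments recursively with amplitude amplification. Their depth is a power of $n$ whose exponent, in the general case, depends on $r$ and on the smallest nonzero Schmidt coefficient of the operator. The construction below has fixed exponents and does not require unitarity.

\section{QBE with nearly optimal subnormalization}\label{sec:main}

We first choose the cores, then encode a bidiagonal matrix built from them, and finally show how to invert that matrix with few gates.

\subsection{Choice of the cores}\label{sec:cores}

By a \emph{form} we mean a positive definite Hermitian quadratic form. We take each basis of $E_k$, $k<n$, to be orthonormal for a form $q_k$, with $q_0(c)=|c|^2$. The usual orthogonalization of a tensor train uses the Frobenius norm. We need forms that follow the spectral norm instead.

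For $X\in E_k$ write $X=\sum_{i,j\in\{0,1\}}X_{ij}\otimes e_ie_j^T$, with $X_{ij}\in E_{k-1}$. The form $q_{k-1}$ induces a form on $E_k$,
\begin{equation}\label{eq:bar}
\bar q_k(X)=\frac14\sum_{i,j}q_{k-1}(X_{ij}).
\end{equation}

\begin{lemma}\label{lem:local}
Let the bases of $E_{k-1}$ and $E_k$ be orthonormal for $q_{k-1}$ and $q_k$. If $q_k\ge\bar q_k/c$, then $\|G_k\|\le\sqrt{8c}$.
\end{lemma}

\begin{proof}
Write $G_k=\sum_{i,j}g_{ij}\otimes e_ie_j^T$ with $g_{ij}\in\C^{r_k\times r_{k-1}}$. If $X$ has coordinate vector $\xi$, then $X_{ij}$ has coordinate vector $g_{ij}^T\xi$. The hypothesis says that $\sum_{i,j}\|g_{ij}^T\xi\|^2\le4c\|\xi\|^2$. Hence each of the two block rows $[\,g_{i0}\ g_{i1}\,]$ has norm at most $\sqrt{4c}$.
\end{proof}

We call a form \emph{averaged} if it is a finite sum
\[
q(X)=\sum_sp_s|f_s(X)|^2,\qquad f_s(X)=y_s^\dagger Xz_s,
\]
where $(p_s)$ is a probability vector and $y_s,z_s$ are unit vectors. Such a form satisfies $q(X)\le\|X\|^2$. If $q_{k-1}$ is averaged, so is $\bar q_k$. Averaged forms control partial products of any length.

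\begin{lemma}\label{lem:segment}
If the basis of $E_k$ is orthonormal for an averaged form, then $\|G_{lk}\|\le\|G_{l0}\|$ for all $l>k$.
\end{lemma}

\begin{proof}
Let $C_s$ be the block column with blocks $(y_s^\dagger\otimes I)X^{(l)}_b(z_s\otimes I)$, for $b=1,\dots,r_l$. It is a compression of the block column formed by the $X^{(l)}_b$, so $\|C_s\|\le\|G_{l0}\|$.

By orthonormality, the $a$-th coordinate of $X\in E_k$ is $\sum_sp_s\overline{f_s(X_a^{(k)})}f_s(X)$. The $a$-th block column of $G_{lk}$ is therefore $\sum_sp_s\overline{f_s(X_a^{(k)})}\,C_s$. For $\xi=(\xi_a)_a\in\C^{r_k}\otimes\C^N$ this gives
\[
G_{lk}\xi=\sum_sp_sC_s\zeta_s,\qquad \zeta_s=\sum_a\overline{f_s(X_a^{(k)})}\,\xi_a .
\]
Orthonormality also gives $\sum_sp_s\|\zeta_s\|^2=\|\xi\|^2$. By the Cauchy--Schwarz inequality,
$\|G_{lk}\xi\|\le\|G_{l0}\|\sum_sp_s\|\zeta_s\|\le\|G_{l0}\|\,\|\xi\|$.
\end{proof}

\begin{theorem}\label{thm:cores}
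Let $A$ have QTT rank at most $r$ and $\|A\|\le1$. Its cores can be chosen so that
\begin{equation}\label{eq:cores}
\|G_k\|\le4,\qquad \|G_{lk}\|\le4r,\qquad \|G_{nk}\|\le1
\end{equation}
for all admissible indices $k\le l$. A randomized algorithm finds such cores, with probability at least $2/3$, in $\Oh(r^4N\polylog(rN))$ operations.
\end{theorem}

\begin{proof}
We construct averaged forms $q_k$ and orthonormal bases, for $k=1,\dots,n-1$, such that
\begin{equation}\label{eq:induct}
q_k\ge\bar q_k/2,\qquad \|X_b^{(k)}\|^2\le16r\quad\text{for all }b.
\end{equation}
The second condition also holds for $k=0$. Assume that $q_{k-1}$ is available. By the Cauchy--Schwarz inequality, $\|X\|^2\le16r^2q_{k-1}(X)$ on $E_{k-1}$, and hence
\begin{equation}\label{eq:start}
\|X\|^2\le\sum_{i,j}\|X_{ij}\|^2\le64r^2\,\bar q_k(X),\qquad X\in E_k.
\end{equation}

We maintain $q=(\bar q_k+q')/2$ with $q'$ averaged, starting from $q'=\bar q_k$. Take a $q$-orthonormal basis $(X_b)$. For each $b$, find a functional $f_b(X)=y_b^\dagger Xz_b$, with unit vectors $y_b,z_b$, such that $|f_b(X_b)|^2\ge\frac34\|X_b\|^2$. If $|f_b(X_b)|^2\le12r$ for all $b$, then \eqref{eq:induct} holds with $q_k=q$, and we stop.

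Otherwise, let $f$ be a functional $f_b$ that violates this inequality. Replace $q'$ by $(1-\frac1{2r})q'+\frac1{2r}|f|^2$. The new form $q$ is at least $(1-\frac1{2r})(q+\frac1{4r}|f|^2)$. In any fixed basis, its determinant is therefore larger than the old one by a factor of at least
\[
\Bigl(1-\frac1{2r}\Bigr)^{r}\Bigl(1+\frac1{4r}\sum_b|f(X_b)|^2\Bigr)\ge\frac12\cdot4=2 .
\]
Since $q$ remains averaged, \eqref{eq:start} gives $q\le64r^2\bar q_k$ throughout. We started from $q=\bar q_k$, so there are at most $r\log_2(64r^2)$ updates.

For $l<n$ we now have $\|G_{l0}\|^2\le\sum_b\|X^{(l)}_b\|^2\le16r^2$, while $\|G_{n0}\|=\|A\|\le1$. Lemma~\ref{lem:segment} and $G_{kk}=I$ give the last two bounds in \eqref{eq:cores}, including $\|G_n\|\le1$. Lemma~\ref{lem:local} with $c=2$ gives $\|G_k\|\le4$ for $k<n$.

Finally, the power method with a random start finds each $f_b$ with failure probability $\eta$ in $\Oh(\log(N/\eta))$ iterations \cite{KuW}. An iteration, carried out through the cores, costs $\Oh(nr^2N)$ operations. At most $\Oh(nr^2\log(2r))$ functionals are needed, and a union bound completes the proof.
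\end{proof}

\subsection{QBE of matrix $K$}\label{sec:K}

Fix cores satisfying \eqref{eq:cores}. Pad them with zeros so that they all act on the data qubits and on one \emph{rank register} of $\lceil\log_2r\rceil$ qubits. Add a \emph{clock} register, whose values $k$ are integers modulo any number larger than $n$. Put $G_k=0$ for $k\notin\{1,\dots,n\}$, and define
\[
K=\sum_k\lambda_k\ket k\bra k\otimes I-\sum_k\ket k\bra{k-1}\otimes G_k,
\]
where $\lambda_0=1/\sqrt n$, $\lambda_n=1/(4r\sqrt n)$, and $\lambda_k=1$ otherwise. Apart from an identity block on the unused clock values,
\[
K=\begin{bmatrix}
\lambda_0I\\ -G_1&I\\ &\ddots&\ddots\\ &&-G_{n-1}&I\\ &&&-G_n&\lambda_nI
\end{bmatrix}.
\]

\begin{proposition}\label{prop:K}
We have $\|K^{-1}\|\le8rn$. The block $(n,0)$ of $K^{-1}$ is $4rn\,\ket0\bra0\otimes A$, where $\ket0\bra0$ acts on the rank register.
\end{proposition}

\begin{proof}
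If $\lambda_0$ and $\lambda_n$ were equal to $1$, then by Proposition~\ref{prop:fact} the inverse would be block lower triangular with blocks $G_{lk}$. The matrix $K$ is obtained from that case by multiplying block row $0$ by $\lambda_0$ and block column $n$ by $\lambda_n$. In the inverse, block column $0$ is thus divided by $\lambda_0$ and block row $n$ by $\lambda_n$. This proves the claim on the corner, whose norm is at most $4rn$.

By \eqref{eq:cores}, the rest of row $n$ has norm at most $\sqrt n/\lambda_n=4rn$, and the rest of column $0$ has norm at most $4r\sqrt n/\lambda_0=4rn$. The remaining part is a sum of at most $n$ block diagonals, each of norm at most $4r$. So $K^{-1}$ is a $2\times2$ block matrix whose four blocks have norm at most $4rn$.
\end{proof}

To encode $K$ we add a selector qubit and a dilation qubit. Let $W_k$ apply a unitary dilation of $\lambda_kI/4$ when the selector is $0$, and a unitary dilation of $-G_k/4$ when it is $1$. This unitary has order $\Oh(r)$. It acts on the two new qubits, on the rank register and, for $1\le k\le n$, on data qubit $k$. Let $C$ increment the clock when the selector is $1$, and let $H$ be the Hadamard gate on the selector. Then
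\begin{equation}\label{eq:UK}
U_K=H\Bigl(\sum_k\ket k\bra k\otimes W_k\Bigr)CH
\end{equation}
has leading block $K/8$.

\subsection{Removing the control on the clock}\label{sec:tape}

A direct implementation of \eqref{eq:UK} runs through all the $W_k$. Since inversion uses $U_K$ about $rn$ times, this would give a size quadratic in $n$. However, the clock moves by at most one unit at a time, like the head of a Turing machine.

Classically, such a machine is simulated by a circuit of nearly linear size that shifts the tape under the head \cite{PF}. That simulation keeps information on past moves, which would destroy interference here. The simulation of quantum Turing machines in \cite{MW} has quadratic size. We avoid the difficulty by making the arrangement of the tape, and the elapsed time, depend only on the numbers of right and left moves.

\begin{lemma}\label{lem:tape}
Consider a position register with basis $\ket x$, $x\in\mathbb Z$, a head register containing a qubit $d$, and $M=2^\ell\ge2$ tape qubits. Let $Z$ add $1$ to the position if $d=0$ and subtract $1$ if $d=1$. For $0\le s\le\tau$, let $V_s=\sum_x\ket x\bra x\otimes V_{s,x}$, where the unitary $V_{s,x}$ acts on the head and on tape qubit $x\bmod M$.

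Assume that there are strings $\pi_0,\dots,\pi_{M-1}$ of $p\ge1$ bits and a circuit $\mathcal V$ with $g$ gates such that, for $|x|\le\tau$, $\mathcal V$ applies $V_{s,x}$ to the head and one further qubit when its control registers contain $s$, $x$ and $\pi_{x\bmod M}$. Let $|x^*|\le\tau$ and $x^*\equiv\tau\pmod2$. Then
\[
\bra{x^*}V_\tau Z\cdots V_1ZV_0\ket0
\]
is the leading block of a circuit with $\Oh((\tau+M)(g+p)\polylog(\tau+M))$ gates. Besides the workspace of $\mathcal V$, this circuit uses $\Oh(Mp+\polylog(\tau+M))$ ancillary qubits.
\end{lemma}

\begin{proof}
Set $V_s=I$ for $s>\tau$. Fix an input $\varphi$ on the head and tape, and for $a,b\ge0$ put
\[
\varphi_{a,b}=\bra{a-b}V_{a+b}Z\cdots ZV_0\ket0\,\varphi .
\]
This is the component that has made $a$ right moves and $b$ left moves. Let $Q_0,Q_1$ be the projectors on the values of $d$. For $(a,b)\ne(0,0)$,
\begin{equation}\label{eq:rec}
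\varphi_{a,b}=V_{a+b,a-b}\,(Q_0\varphi_{a-1,b}+Q_1\varphi_{a,b-1}),
\end{equation}
where terms with a negative index vanish. The new circuit replaces the position by two counters $a,b$. We write $(a,b)^0=(a+1,b)$ and $(a,b)^1=(a,b+1)$.

\emph{Arrangement of the tape.}
Write $\pi_x$ into $p$ ancillary qubits, which together with tape qubit $x$ form cell $x$. Initially cell $x$ occupies location $x$, and locations are taken modulo $M$. For $0\le j\le\ell-2$, let $P_j$ shift the contents of the window $[-2^{j+1},2^{j+1})$ cyclically by $-2^j$. Let $P_{\ell-1}$ shift the whole tape by $-2^{\ell-1}$. If $a_j,b_j$ are the binary digits of $a,b$, define
\[
\Pi(a,b)=P_0^{a_0-b_0}P_1^{a_1-b_1}\cdots P_{\ell-1}^{a_{\ell-1}-b_{\ell-1}} .
\]
After the factors of index at least $j$ have acted, cell $(a-b)\bmod M$ is at location $(a\bmod2^j)-(b\bmod2^j)$. This follows by downward induction on $j$, since the locations before and after the $j$-th factor both lie in its window. Hence $\Pi(a,b)$ brings that cell to location $0$.

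Let $\nu(i)$ be the largest $j\le\ell-1$ such that $2^j$ divides $i$. Suppose that a counter increases to $i$, and put $\nu=\nu(i)$. Among its digits $0,\dots,\ell-1$, only $0,\dots,\nu$ change. The arrangement is thus updated by undoing the old factors of index $0,1,\dots,\nu$ and then applying the new factors of index $\nu,\dots,1,0$.

\emph{Schedule.}
The circuit runs in rounds $t=0,1,\dots$, and $P_j^{\pm1}$ is available only when $2^j$ divides $t$. Put
\[
\theta(a,b)=\omega(a)+\omega(b),\qquad
\omega(a)=\sum_{i=1}^a2^{\nu(i)+2}=4a+\sum_{j=1}^{\ell-1}2^{j+1}\lfloor a/2^j\rfloor\le4\ell a .
\]
The update from $\Pi(a,b)$ to $\Pi((a,b)^d)$ starts after round $\theta(a,b)$. Each of its factors is assigned to the first available round strictly after the preceding one. This takes at most $2(2^{\nu+1}-1)<2^{\nu+2}$ rounds, so the update ends before round $\theta((a,b)^d)$. Round $t$ consists of three operations.
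\begin{enumerate}
\item Controlled on $(a,b,d)$, apply the factor assigned to round $t$, if there is one.
\item Exchange the basis states $\ket{a,b}\ket d$ and $\ket{(a,b)^d}\ket d$ whenever $\theta((a,b)^d)=t$. These pairs are disjoint, because $\theta$ is strictly increasing in each argument.
\item If $\theta(a,b)=t$ and $a+b\le\tau$, apply $\mathcal V$ to the head and the cell at location $0$, with $s=a+b$ and $x=a-b$.
\end{enumerate}

\emph{Correctness.}
We claim that the state after round $t$ is
\[
\sum_{(a,b,d):\ \theta(a,b)\le t<\theta((a,b)^d)}\ket{a,b}\otimes\Pi_{a,b,d,t}\,Q_d\varphi_{a,b},
\]
where $\Pi_{a,b,d,t}$ is the arrangement prescribed by the schedule and the strings $\pi_x$ are understood. This holds for $t=0$. In a later round, the first operation advances the arrangements. No term of the preceding state has $\theta(a,b)=t$, so the second operation moves exactly those terms whose successor is due in round $t$. The terms from $(a-1,b)$ and from $(a,b-1)$ therefore reach $(a,b)$ in the same round and with the same arrangement $\Pi(a,b)$. By \eqref{eq:rec}, the third operation turns their sum into $\Pi(a,b)\varphi_{a,b}$. It leaves all other terms unchanged, which proves the claim.

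Let $a^*=(\tau+x^*)/2$ and $b^*=(\tau-x^*)/2$. Stop after round $\theta(a^*,b^*)\le4\ell\tau$. Apply the fixed permutation $\Pi(a^*,b^*)^{-1}$, erase the strings with NOT gates, and map $\ket{a^*,b^*}$ to $\ket{0,0}$ with NOT gates. The component with all ancillary qubits equal to zero is then $\varphi_{a^*,b^*}$, as required.

\emph{Cost.}
A controlled $P_j^{\pm1}$ takes $\Oh(2^jp)$ gates and appears in at most $1+4\ell\tau/2^j$ rounds. The shifts thus cost $\Oh(\ell^2\tau p+Mp)$ gates. Each round also contains one controlled copy of $\mathcal V$. The control conditions and the involution in the second operation involve only arithmetic on integers of $\Oh(\log(\tau+M))$ bits, and their workspace is cleared after each use. The initial and final steps cost $\Oh(Mp+\log(\tau+M))$ gates.
\end{proof}

\subsection{The final block encoding}

\begin{theorem}\label{thm:main}
Let $A\in\C^{N\times N}$, $N=2^n$, have QTT rank at most $r$. Let $\beta\ge\|A\|$ and $0<\delta,\varepsilon<1/2$. Then $A$ has a $((1+\delta)\beta,\,m,\,\varepsilon\beta)$-block encoding with
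\[
\Ot(nr^3/\delta)\ \text{gates}\qquad\text{and}\qquad m=\Ot(nr^2).
\]
In particular, one may take $\beta=\|A\|$. Given the cores and $\beta$, a randomized classical algorithm finds the circuit with probability at least $2/3$ in $\Oh(r^4N\polylog(rN))+\poly(n,r,1/\delta,\log(1/\varepsilon))$ operations.
\end{theorem}

\begin{proof}
Divide $A$ by $\beta$, so that $\|A\|\le1$, and put $\varepsilon_0=\min(\delta,\varepsilon)/8$. Choose the cores by Theorem~\ref{thm:cores}. By Proposition~\ref{prop:K}, the singular values of $K/8$ lie in $[1/\kappa,1]$ with $\kappa=64rn$. Apply Lemma~\ref{lem:inv} to $U_K$ with accuracy $\varepsilon_0$. Adding zero coefficients if necessary, we may assume $j_0\ge n$.

The resulting LCU encodes $8K^{-1}$ with scaling factor $\gamma=\sum_j|c_j|=\Oh(\kappa\log(\kappa/\varepsilon_0))$. Take its block with input clock $0$, output clock $n$ and rank register $0$. By Proposition~\ref{prop:K}, this encodes $A$ with error at most $\varepsilon_0$ and scaling factor
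\[
\alpha_0=\frac{\gamma}{32rn}=\Oh(\log(rn/\varepsilon_0)).
\]
The two state preparations take $\Oh(j_0)$ gates. It remains to implement the block $\bra n\cdot\ket0$, with respect to the clock, of
\begin{equation}\label{eq:select}
\sum_{j=0}^{j_0}\ket j\bra j\otimes U_K^\dagger(\mathcal RU_K\mathcal RU_K^\dagger)^j .
\end{equation}
Here $\mathcal R$ acts only on the selector and the dilation qubit.

We put \eqref{eq:select} in the form of Lemma~\ref{lem:tape}. The head consists of the index $j$, the selector, the dilation qubit, the rank register and a new qubit $d$. After the initial $U_K^\dagger$ we run $j_0$ repetitions of $\mathcal RU_K\mathcal RU_K^\dagger$, the $i$-th being controlled on $i\le j$.

Clock value $k$ is represented by position $2k$. A controlled change of the clock by $1$, $0$ or $-1$ then consists of two moves: right and right, right and left, or left and left. The qubit $d$ is computed from the head and the step number before each move, and cleared after it. There are $\tau=4j_0+2=\Ot(rn)$ moves, and $x^*=2n$. None of our bounds depends on the modulus of the clock. We take it larger than $\tau$, so that the clock behaves as an integer.

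Let $M$ be the least power of two larger than $2n$. Tape qubit $2k$ is data qubit $k$, for $1\le k\le n$, and the other tape qubits are ancillary. For $0\le k\le n$, let $\pi_{2k}$ list the $\Oh(r^2)$ angles of the fixed circuit for $W_k$, each rounded to $\Oh(\log(rn/\varepsilon_0))$ binary digits. The other strings are zero. A rotation by a stored angle is a sequence of rotations controlled by its digits. For $k\notin\{0,\dots,n\}$, the gate $W_k$ is one fixed unitary on the head, selected by a test on $x$.

Which gate is due at step $s$ is determined by arithmetic on $s$ and $j$. Hence the hypothesis of Lemma~\ref{lem:tape} holds with $g,p=\Ot(r^2)$. We obtain a circuit with $\Ot(nr^3)$ gates and $\Ot(nr^2)$ ancillary qubits.

With a suitable constant in the number of digits, rounding changes each $W_k$ by at most $\varepsilon_0/(\tau\alpha_0)$, and hence changes \eqref{eq:select} by at most $\varepsilon_0/\alpha_0$. The circuit therefore encodes $A$ with scaling factor $\alpha_0$ and error $2\varepsilon_0$. Lemma~\ref{lem:amp} completes the construction with $\Ot(1/\delta)$ uses of it. After the cores have been chosen, all classical steps take time polynomial in $n$, $r$, $1/\delta$ and $\log(1/\varepsilon)$.
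\end{proof}

\begin{corollary}
Let $0<\delta,\varepsilon<1/2$.
\begin{enumerate}
\item If $D_u$ and $D_v$ have QTT rank at most $\bar r$, then $S=S(u,v)$ has a block encoding with scaling factor $(1+\delta)\|S\|$, error $\varepsilon\|S\|$ and $\Ot(n\bar r^6/\delta)$ gates.
\item Every unitary matrix of QTT rank $r$ has a block encoding with scaling factor $1$, error $\varepsilon$ and $\Oh(nr^3\polylog(nr/\varepsilon))$ gates.
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement follows from Proposition~\ref{prop:onepair}. For the second, take $\beta=3/2$ and $\delta=1/3$. This gives a circuit $U$ whose leading block is $B=A/2+\Oh(\varepsilon)$. The leading block of $-U\mathcal RU^\dagger\mathcal RU$ is $3B-4BB^\dagger B=A+\Oh(\varepsilon)$, and it suffices to rescale $\varepsilon$.
\end{proof}

For generators of low QTT rank, the first statement closes the gap left in \cite{ABDP}. It also dispenses with the oracles and with the condition $u_i\neq0$.

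\subsection{Some considerations about the encoding}\label{sec:consider}

Theorem~\ref{thm:main} allows preconditioning without a loss in the scaling factor. Multiplying encodings of a preconditioner $P$ and of $A$ gives a scaling factor of at least $\|P\|\|A\|$, which can cancel the benefit of $P$ \cite{LS}. If both matrices have QTT rank at most $r$, then $PA$ has QTT rank at most $r^2$ and is encoded at its own norm. By Lemma~\ref{lem:inv}, the cost of inverting it is then governed by the actual condition number of $PA$.

For fixed $\delta$, the gate count of Theorem~\ref{thm:main} is optimal up to a factor $r$ and logarithms.

\begin{proposition}
For $2\le r\le2^{n/2}$ there is a matrix of norm $1$ and QTT rank at most $r$ for which every block encoding with $\alpha\le2$ and error at most $1/2$ has $\Omega(nr^2/\log^2(nr))$ gates.
\end{proposition}

\begin{proof}
Put $s=2\lfloor\log_2r\rfloor$. A diagonal matrix on $s$ qubits has QTT rank at most $2^{s/2}\le r$. Kronecker products of such matrices with diagonal entries $\pm1$, padded by an identity, give at least $2^{(2^s-1)\lfloor n/s\rfloor}$ distinct matrices of norm $1$ and QTT rank at most $r$.

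Suppose that all of them have encodings with at most $g$ gates. The real parts of the diagonal entries of each leading block have the correct sign and modulus at least $1/4$. These signs survive if every gate is rounded to accuracy $1/(10g)$. There are only $(n+g)^{\Oh(g)}$ rounded circuits, so $g\log(n+g)=\Omega(nr^2/\log r)$.
\end{proof}

Finally, no classical polynomial-time algorithm can output a scaling factor with $\|A\|\le\alpha\le2\|A\|$ for all QTT matrices, unless $\mathrm P=\mathrm{NP}$; compare \cite{KGE}. Indeed, take a 3-CNF formula with $c$ clauses, and let $D$ be the diagonal matrix that counts the satisfied clauses. Both $D$ and $D^{\otimes2c}$ have QTT rank at most $c+1$. The norm of $D^{\otimes2c}$ is $c^{2c}$ if the formula is satisfiable, and at most $e^{-2}c^{2c}$ otherwise. In the next section an upper bound on the norm is therefore part of the input.

\section{QBE adapted to an input state}\label{sec:state}

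The expensive step in Theorem~\ref{thm:cores} is the search for vectors on which an element of $E_k$ is large. If the circuit is meant for a particular input, measurements on copies of that input can replace the search. A single pass through the cores is enough, and the input need not have any structure.

\begin{theorem}\label{thm:state}
There is a quantum algorithm with the following property. Its input consists of cores of $A$ with ranks at most $r$, a number $\beta\ge\|A\|$, parameters $0<\delta,\varepsilon,\eta<1/2$, and copies of an $n$-qubit density matrix $\rho$. It uses $\poly(n,r,1/\delta,1/\varepsilon,\log(1/\eta))$ copies, gates and classical operations.

With probability at least $1-\eta$, it outputs the description of a circuit of size $\poly(n,r,1/\delta,1/\varepsilon)$ that is a $((1+\delta)\beta,m,\varepsilon\beta)$-block encoding of $AF$, where
\[
0\preceq F\preceq I,\qquad \tr\bigl(\rho(I-F)\bigr)\le\varepsilon^2 .
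\]
In particular, its leading block $B$ satisfies $\|((1+\delta)\beta B-A)\psi\|\le2\varepsilon\beta$ for every purification $\psi$ of $\rho$.
\end{theorem}

\begin{proof}
Assume $\beta=1$, and put
\[
\varepsilon_0=\frac{\min(\delta,\varepsilon)}8,\qquad
\mu=\frac{\sqrt{rn}}{\varepsilon_0},\qquad
\sigma=\frac{\varepsilon}{\sqrt{8rn}} .
\]
Starting from $q_0$, we construct forms $q_1,\dots,q_{n-1}$ such that
\begin{equation}\label{eq:inv}
\tfrac14\bar q_k(X)\le q_k(X)\le\|X\|^2,\qquad X\in E_k,
\end{equation}
and we use orthonormal bases for them. Lemma~\ref{lem:local} then gives $\|G_k\|<6$.

The upper bound in \eqref{eq:inv} also implies
\begin{equation}\label{eq:row}
\|R_k(X)\|\le\sqrt r\,\|X\|,\qquad X\in E_l,\quad l>k.
\end{equation}
To see this, let $X=\sum_aX_a^{(k)}\otimes Y_a$ and let $y,z$ be unit vectors. The matrix $X'=\sum_a(y^\dagger Y_az)X_a^{(k)}$ is a compression of $X$, so $\sum_a|y^\dagger Y_az|^2=q_k(X')\le\|X\|^2$. Thus $\|Y_a\|\le\|X\|$ for every $a$.

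\emph{A block Jacobi matrix.}
Suppose that $q_0,\dots,q_k$ have been constructed. For a unit vector $\psi$, possibly including a reference system, minimize over $x=(x_0,\dots,x_k)$ the quantity
\[
\Phi_k(x)=\|x_0-\psi\|^2+\mu^2\sum_{j=1}^k\|x_j-G_jx_{j-1}\|^2+\sigma^2\sum_{j=0}^k\|x_j\|^2 .
\]
We have $\Phi_k(x)=x^\dagger J_kx-2\operatorname{Re}(\psi^\dagger x_0)+1$, where $J_k$ is Hermitian and block tridiagonal, with $J_k\succeq\sigma^2I$ and $\|J_k\|=\Oh(\mu^2)$. The minimizer is $x=J_k^{-1}\ket0\psi$. With $F_k=\bra0J_k^{-1}\ket0$, this gives
\[
x_0=F_k\psi,\qquad \min\Phi_k=\psi^\dagger(I-F_k)\psi .
\]
Since $0\le\min\Phi_k\le\Phi_k(0)=1$, we have $0\preceq F_k\preceq I$. For the same reason, the residuals $z_j=x_j-G_jx_{j-1}$ of the minimizer satisfy $\sum_j\|z_j\|^2\le\mu^{-2}$.

For $X\in E_{k+1}$, Proposition~\ref{prop:fact} gives $R_k(X)x_k=Xx_0+\sum_{j=1}^kR_j(X)z_j$. By \eqref{eq:row}, the last sum has norm at most $\sqrt{rn}\,\|X\|/\mu$. As $\psi$ was arbitrary,
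\begin{equation}\label{eq:key}
\bigl\|R_k(X)\bra kJ_k^{-1}\ket0-XF_k\bigr\|\le\varepsilon_0\|X\|,\qquad X\in E_{k+1}.
\end{equation}

The bidiagonal map $x\mapsto(z_j)_j$ is encoded as in \eqref{eq:UK}, with a constant scaling factor. A product and a linear combination give an encoding of $J_k$ with scaling factor $\Oh(\mu^2)$. By Lemma~\ref{lem:inv}, $J_k^{-1}$ then has an encoding of polynomial size and polynomial scaling factor, to any inverse polynomial accuracy.

\emph{The next form.}
From now on let $\psi$ purify $\rho$, and let $x$ minimize $\Phi_k$, where $k\le n-2$. On $E_{k+1}$ define
\[
\Gamma(X)=\|R_k(X)x_k\|^2 .
\]
By \eqref{eq:key}, $\Gamma(X)\le4\|X\|^2$.

We can estimate $\Gamma$ as follows. Take a basis of $E_{k+1}$ orthonormal for $\bar q_{k+1}$, and let $\bar G$ be the corresponding core. Lemma~\ref{lem:local} gives $\|\bar G\|<3$. The matrix of $\Gamma$ in this basis is the Gram matrix of the blocks of $\bar G\bra kJ_k^{-1}\ket0\psi$. Apply an encoding of $\bar G\bra kJ_k^{-1}\ket0$, with polynomial scaling factor $\alpha'$, to a copy of $\rho$. Up to the encoding error, entry $(b,b')$ of the Gram matrix is $\alpha'^2$ times the expectation of $\ket0\bra0\otimes\ket b\bra{b'}$ on the ancillary qubits and the rank register. By Hoeffding's inequality, polynomially many measurements determine all entries to within $1/r$, with failure probability at most $\eta/n$.

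We obtain a Hermitian quadratic function $\widehat\Gamma$ with $|\widehat\Gamma(X)-\Gamma(X)|\le\bar q_{k+1}(X)$ for all $X$. Set $q_{k+1}=\frac38\bar q_{k+1}+\frac18\widehat\Gamma$. Then
\begin{equation}\label{eq:sandwich}
\tfrac14\bar q_{k+1}+\tfrac18\Gamma\le q_{k+1}\le\tfrac12\bar q_{k+1}+\tfrac18\Gamma .
\end{equation}
By \eqref{eq:bar} we have $\bar q_{k+1}(X)\le\|X\|^2$, so \eqref{eq:inv} holds for $k+1$.

\emph{Accuracy.}
Extend $x$ by $x_{k+1}=G_{k+1}x_k$. This creates no new residual, and \eqref{eq:sandwich} gives
\[
\|x_{k+1}\|^2=\sum_b\Gamma(X_b^{(k+1)})\le8\sum_bq_{k+1}(X_b^{(k+1)})\le8r .
\]
Hence $\min\Phi_{k+1}\le\min\Phi_k+8r\sigma^2$. Since $\min\Phi_0\le\sigma^2$, the matrix $F=F_{n-1}$ satisfies
\[
\tr\bigl(\rho(I-F)\bigr)=\min\Phi_{n-1}\le8rn\sigma^2=\varepsilon^2 .
\]

Finally, $\|R_{n-1}(A)\|\le\sqrt r$ by \eqref{eq:row}. We can therefore encode $R_{n-1}(A)\bra{n-1}J_{n-1}^{-1}\ket0$ with error $\varepsilon_0$ and a polynomial scaling factor. By \eqref{eq:key} with $X=A$, this encodes $AF$ with error $2\varepsilon_0$. Since $\|AF\|\le1$, Lemma~\ref{lem:amp} gives the required circuit. The last assertion follows from $\|(I-F)\psi\|^2\le\psi^\dagger(I-F)\psi\le\varepsilon^2$.
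\end{proof}

The output of this algorithm is a classical description of a circuit. It can thus be used repeatedly within a longer computation, without nesting the costs.

\begin{corollary}
Let $A$ be Hermitian and given by cores with ranks at most $r$. Let $\beta\ge\|A\|$, $\beta t\ge1$ and $0<\varepsilon<1/2$. From copies of a state $\psi$, a state within $\varepsilon$ of $e^{-iAt}\psi$ can be prepared with probability at least $2/3$ in time $\poly(n,r,\beta t,1/\varepsilon)$, including all classical work.
\end{corollary}

\begin{proof}
Use $Q$ time steps and put $h=\beta t/Q$. The matrix $I-i(t/Q)A$ has QTT rank at most $r+1$ and norm at most $1+h^2$, and it is within $h^2$ of $e^{-iAt/Q}$. Apply Theorem~\ref{thm:state} to it with norm bound $1+h^2$, both accuracy parameters equal to $h^2$, and $\eta=1/(10Q)$. The resulting leading block differs from $e^{-iAt/Q}$ by $\Oh(h^2)$ on the state supplied.

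Let $\psi_0=\psi$ and $\psi_j=B_j\psi_{j-1}$, where $B_j$ is the block constructed for $\psi_{j-1}/\|\psi_{j-1}\|$. Then $\|\psi_j-e^{-iAtj/Q}\psi\|=\Oh(jh^2)$. This is at most $\varepsilon/2$ for all $j\le Q$, for a suitable $Q=\Oh((\beta t)^2/\varepsilon)$. A copy of $\psi_j/\|\psi_j\|$ is obtained by running the first $j$ circuits on a copy of $\psi$ and measuring their ancillary qubits, with success probability at least $1/2$.
\end{proof}

\section{Conclusions}

For tensor-train matrices, a short factorization always yields a short circuit whose scaling factor is arbitrarily close to the spectral norm. The cores can be chosen so that all their partial products are bounded in terms of the rank alone, and the matrix is then read from the inverse of a well-conditioned bidiagonal matrix. For fixed rank and accuracy, the size of the circuit is nearly linear in $\log N$. The bounds are asymptotic, and we have not tested the constructions numerically.

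Three questions remain open. The first is whether the factor $r^3$ can be lowered to $r^2$. The second is whether, given a bound on the norm, an encoding that is accurate on all inputs can be found in polynomial time; Theorem~\ref{thm:state} achieves this only for the state supplied. The third is whether polynomial bounds persist when the train is replaced by a tree, as in the hierarchical Tucker format.

\end{document}
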